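# Two Opinions or Oscillation: Scalar Networks with Nonlinear Interactions and Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which pairwise interaction laws make a discrete-time network converge, however its topology, relations and weights are switched. States lie in a compact interval, agents belong to $m$ types, weights are bounded away from zero, and delays are bounded. The relations form compact families of continuous functions that are nondecreasing in the listener's own state, and agents of one type are allowed to cooperate. We prove that all trajectories of all uniformly jointly strongly connected networks converge if and only if no equilibrium of a fixed strongly connected network has three distinct opinions within one type. For quasi-strong connectivity, three is replaced by two. Equilibria with at most $5m$ agents decide the question and give the exact ranges over which an agent can oscillate. If the relations only distort the sender's state within the interval, the first criterion also guarantees convergence for bidirectional, infinitely jointly connected topologies. A counterexample shows that this fails for general relations. For a single type, that criterion becomes an explicit test on four numbers, and it forces consensus in absolute values after a change of scale.

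## 1 Introduction

Distributed averaging over time-varying graphs was studied by Tsitsiklis et al. (1986) and Jadbabaie et al. (2003). Consensus is reached under uniform joint quasi-strong connectivity, and uniformity can be dropped for bidirectional graphs (Moreau, 2005; Blondel et al., 2005). Nonlinear versions typically assume that agents move into the convex hull of their neighbors, or into a substitute for it (Moreau, 2005; Angeli and Bliman, 2006). Others assume monotone dynamics (Manfredi and Angeli, 2017).

Antagonism violates these hypotheses. In the model of Altafini (2013), an agent receives $-x_j$ from an opponent $j$. In that of Shi et al. (2013), it is repelled along the relative state. For the first rule, Meng et al. (2016) proved that the states converge and agree in absolute value, however the signs switch. They require uniform joint strong connectivity, or bidirectional infinite joint connectivity, and they show that quasi-strong connectivity is not enough.

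Other work has refined the graph conditions and the rates (Hendrickx, 2014; Proskurnikov et al., 2016; Liu et al., 2017) and treated particular nonlinear rules (Meng et al., 2015; Fontan et al., 2020). Many such results are unified by recurrent averaging inequalities (Proskurnikov et al., 2020). That method applies once one has a function of the state, such as $|x_i|$, that obeys an averaging inequality.

These results start from a rule with a known monotone quantity, so they do not say which rules converge. Meng et al. (2016) leave other models of antagonism, and delays, as open directions. We treat both for scalar pairwise laws in which relations are nondecreasing in the listener's own state and agents of the same type may cooperate. The dependence on the neighbor's state need only be continuous.

For such laws we show that convergence under all uniformly connected switching is equivalent to a bound on the number of opinions in static equilibria. The bound is two per type for strong connectivity and one per type for quasi-strong connectivity. Thus the two conclusions of Meng et al., that limits exist and that they form at most two camps, are linked. For identical agents we obtain a converse to their theorem: if limits always exist under uniform joint strong connectivity, then they agree in absolute value on a suitable scale.

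Several earlier ideas are related. Coppel (1955) showed that all orbits of a continuous self-map of a compact interval converge exactly when it has no orbit of period two. Upper and lower limits of non-monotone systems have been bounded by equilibria of a doubled system, mainly to prove attraction to a unique equilibrium (see Enciso et al., 2006). Acemoğlu et al. (2013) connected disagreement with lasting fluctuations in a linear random model. Our proof also uses the familiar argument, found in Meng et al., that distance from an extreme value spreads along links. The new step builds a finite equilibrium out of the record values of an oscillating trajectory, and it replaces the Lyapunov function.

## 2 Problem Formulation and Main Results

Let $I$ be a nondegenerate compact interval. Each agent $i\in\mathcal V=\{1,\dots,n\}$ has a state $x_i\in I$ and a fixed type $t(i)\in\{1,\dots,m\}$.

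A *relation* is a continuous function $g:I\times I\to\mathbb R$. It gives the value $g(x,y)$ that a listener in state $x$ takes from a sender in state $y$. A *law* specifies, for each ordered pair of types, the set $\mathcal F_{ts}$ of relations through which type $t$ may listen to type $s$. This set may be empty.

### 2.1 Interaction Graph

At time $k$ there is a finite family $\mathcal E_k$ of links. A link $e$ from $j$ to $i$ carries a relation $g_e\in\mathcal F_{t(i)t(j)}$ and a delay $d_e$. Loops and parallel links are allowed. Let $\mathcal G_k$ be the underlying directed graph and $\mathcal G([k,\ell))$ the union of these graphs over $[k,\ell)$. A graph is *quasi-strongly connected* if it has a root, that is, a node with paths to all others.

**Definition 2.1.** The network is *uniformly jointly strongly* (respectively *quasi-strongly*) *connected* if, for some $T$, every $\mathcal G([k,k+T))$ is strongly (respectively quasi-strongly) connected. It is *bidirectional* if each $\mathcal G_k$ contains the reverse of each of its arcs. A bidirectional network is *infinitely jointly connected* if every $\mathcal G([k,\infty))$ is connected.

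### 2.2 Node Dynamics

The states evolve by

$$
x_i(k+1)=w_i(k)\,x_i(k)+\sum_{e:\,j\to i}w_e(k)\,g_e\big(x_i(k),\,x_j(k-d_e)\big), \tag{1}
$$

where the sum is over the links of $\mathcal E_k$ into $i$. A *trajectory* is a solution of (1) that stays in $I^n$. The following two assumptions hold throughout.

**Assumption 2.1 (law).** Each $\mathcal F_{ts}$ is compact in the supremum norm, and:

1. every relation $g(x,y)$ is nondecreasing in $x$;
2. every $\mathcal F_{tt}$ contains the cooperative relation $c(x,y)=y$.

**Assumption 2.2 (network).** The weights of each agent in (1) sum to one. There are constants $\lambda>0$ and $\tau\ge0$, depending on the network, such that all weights are at least $\lambda$ and all delays lie in $\{0,\dots,\tau\}$.

Links, relations, weights and delays may otherwise depend arbitrarily on time and on the states. We call the law a *transmission law* if every relation has the form $g(x,y)=f(y)$ with $f:I\to I$.

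**Remark 2.1.** The model of Meng et al. (2016) is the transmission law with one type and $f(y)=\pm y$, on a symmetric interval. More generally, consider $x_i(k+1)=x_i+\mu\sum_j\varphi_{ij}(x_i,x_j)$ with finitely many continuous couplings that are $L$-Lipschitz in the first argument. For small $\mu$ this has the form (1) with $g=x+\varphi_{ij}/L$. Cooperation must be available in the law, but a particular network need not use it.

**Definition 2.2.** An *equilibrium* is a fixed network built from the law, with fixed positive weights, together with a constant trajectory $x$. Thus

$$
\sum_{e:\,j\to i}w_e\big(g_e(x_i,x_j)-x_i\big)=0\qquad\text{for all } i. \tag{2}
$$

It is called strongly or quasi-strongly connected if its graph is. The *opinions* of a type are the distinct states of its agents.

### 2.3 Main Results

The first theorem reduces convergence under switching to a static question of bounded size.

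**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, the following are equivalent for a law with $m$ types.*

- *(a) Every trajectory of every uniformly jointly strongly connected network converges.*
- *(b) In every strongly connected equilibrium, each type has at most two opinions.*
- *(c) Statement (b) holds for equilibria with at most $5m$ agents.*

*When these hold, the limits in (a) take at most two values within each type. The whole statement remains true with "quasi-strongly" in place of "strongly" and "one" in place of "two".*

When convergence fails, the equilibria determine how far an agent can move.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, fix a type $t$ and numbers $\alpha<\beta$. The following are equivalent.*

- *(i) In some trajectory of a uniformly jointly strongly connected network, an agent $i$ of type $t$ has $\liminf_k x_i(k)<\alpha$ and $\limsup_k x_i(k)>\beta$.*
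- *(ii) In some strongly connected equilibrium, type $t$ has at least three opinions, including one below $\alpha$ and one above $\beta$.*

*In (ii), $5m$ agents suffice. In (i), the network and trajectory can be taken $3$-periodic and free of delays. The same holds with "quasi-strongly" in place of "strongly" and "two opinions" in place of "three opinions".*

**Remark 2.2.** These theorems classify laws, so they quantify over all network sizes, weights and choices of relations. For one prescribed network, (b) is a sufficient condition. Loops and parallel links matter only for the bound $5m$: any link of an equilibrium can be routed through a new copy of its sender that listens cooperatively to the sender.

For the linear signed model, bidirectionality can replace uniformity. For general laws it cannot.

**Counterexample.** Let $I=[0,1]$ and $m=1$, with relations $c$ and

$$
g(x,y)=x+(1-y)\Big(\frac{1+y}{2}-x\Big).
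$$

Assumption 2.1 holds because $\partial g/\partial x=y\ge0$. By (2), an agent at $1$ in an equilibrium can listen only to agents at $1$. If there is no such agent, an agent with the smallest opinion can listen only to agents with that opinion. So every strongly connected equilibrium is a consensus, and (b) holds.

Now take three agents with $x_3(0)=0$, and give every link weight $1/2$. In round $r=1,2,\dots$, let agents 1 and 2 listen to each other through $g$, for at least one step, until $x_2\ge1-2^{-r}$. This phase ends: by Theorem 2.1 the two-agent system converges, and its only rest point is $(1,1)$. Then, for one step, let agent 3 listen to 2 through $g$, and agent 2 listen to 3 through $c$.

Agent 3 gains at most $2^{-r-1}$ in round $r$, so $x_3\le1/2$ forever. Hence $x_2\le3/4$ after every round, while $\limsup x_2=1$. The network is bidirectional and infinitely jointly connected, but the trajectory does not converge.

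This cannot happen when the relations only distort the sender's state.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, suppose a transmission law satisfies (b). Then every trajectory of every bidirectional, infinitely jointly connected network converges, with at most two limits within each type.*

For identical agents the criteria become explicit.

**Theorem 2.4.** *Suppose Assumptions 2.1 and 2.2 hold and $m=1$.*

*(i) Statement (a) is equivalent to the following condition.*

> **(H)** *If $a<b$ in $I$, $y\in[a,b)$, $z\in(a,b]$, and relations $g,\tilde g$ of the law satisfy $g(b,y)\ge b$ and $\tilde g(a,z)\le a$, then $y=a$ and $z=b$.*

*(ii) If (H) holds, there is a continuous, strictly increasing $h:I\to\mathbb R$, depending only on the law, such that*

$$
\lim_{k\to\infty}|h(x_1(k))|=\dots=\lim_{k\to\infty}|h(x_n(k))|
$$

*for every trajectory covered by (a) or by Theorem 2.3.*

*(iii) For a transmission law, (H) is equivalent to convergence in all bidirectional, infinitely jointly connected networks. It is also equivalent to the absence of relations $f,\tilde f$ and states $y,z$ with*

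$$
\tilde f(z)<\min\{y,z\},\qquad \max\{y,z\}<f(y). \tag{3}
$$

*(iv) All trajectories of all uniformly jointly quasi-strongly connected networks converge if and only if $(g(x,y)-x)(y-x)>0$ for every relation $g$ and all $x\ne y$.*

**Remark 2.3.** Condition (H) says that the two ends of an interval can both be kept from moving inward only by each other. Part (iv) shows that the failure of quasi-strong connectivity found by Meng et al. (2016) is shared by every law in this class that is not strictly attractive.

## 3 Proofs

We first establish four lemmas about an arbitrary fixed trajectory and then prove the theorems. Types without agents are discarded. Sequences of times, written $k_\nu$ or $\ell_\nu$, always tend to infinity. Put

$$
a_t=\liminf_{k\to\infty}\min_{t(i)=t}x_i(k),\qquad b_t=\limsup_{k\to\infty}\max_{t(i)=t}x_i(k).
$$

A *point* of type $t$ is a number in $[a_t,b_t]$ labelled by $t$. Every limit point of $x_i(k)$ is a point of type $t(i)$.

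Let $p,q$ be points of types $t,s$. We say that $q$ *pushes $p$ up*, *pushes $p$ down*, or *holds* $p$ if, for some $g\in\mathcal F_{ts}$, the value $g(p,q)$ is respectively greater than, less than, or equal to $p$. A point is *free* if some point pushes it up and some point pushes it down. Otherwise it is *tight*.

By cooperation, all points of $(a_t,b_t)$ are free. If $a_t<b_t$, then $b_t$ is tight exactly when no point pushes it up, and symmetrically for $a_t$.

**Lemma 3.1.** *Suppose $x_i(k_\nu+1)\to p$ with $p$ tight. Then $x_i(k_\nu)\to p$. If also a link from $j$ to $i$ with delay $d_\nu$ is present at each time $k_\nu$, and $x_j(k_\nu-d_\nu)\to q$, then $q$ holds $p$.*

*Proof.* At most $1/\lambda$ links enter $i$ at any time. So every subsequence has a further subsequence along which their number and senders are constant, and their weights, relations and arguments converge. In the limit, (1) becomes

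$$
p=w\,p'+\sum_e w_e\,g_e(p',q_e),
$$

where all weights are positive, $p'=\lim x_i(k_\nu)$, and the $q_e$ are points.

Let $t=t(i)$. If $a_t=b_t$, then $p'=p$. The numbers $g_e(p,q_e)-p$ do not take both signs, so they all vanish. If $p=b_t>a_t$, then $p'\le p$ and $g_e(p',q_e)\le g_e(p,q_e)\le p$, so equality holds throughout. The case $p=a_t<b_t$ is symmetric. ∎

Draw an *arrow* from a point $q$ of type $s$ to a point $p$ of type $t$ in two cases:

- $p$ is free and $\mathcal F_{ts}\neq\emptyset$;
- $p$ is tight and $q$ holds $p$.

A set $G$ of points is *arrow-closed* if no arrow leaves it. If such a set contains a point of type $t$, it contains all free points of type $t$. Given $G$, call agent $i$ *good along $k_\nu$* if all limit points of $x_i(k_\nu)$ lie in $G$. A set of agents is good if all its members are.

**Lemma 3.2.** *Let $G$ be arrow-closed.*

1. *If $i$ is good along $k_\nu$, it is good along $k_\nu+r_\nu$ for any bounded integers $r_\nu\ge0$.*
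2. *If a link from $j$ to $i$ with delay $d_\nu$ is present at each time $k_\nu$, and $j$ is good along $k_\nu-d_\nu$, then $i$ is good along $k_\nu+1$.*

*Proof.* In part 1 it suffices to treat $r_\nu=1$. Let $p$ be a limit point of $x_i(k_\nu+1)$. Pass to a subsequence realizing $p$ along which $x_i(k_\nu)$ in part 1, or $x_j(k_\nu-d_\nu)$ in part 2, tends to some $q\in G$. If $p$ is free, there is an arrow from $q$ to $p$ by definition. If $p$ is tight, Lemma 3.1 gives $q=p$ in part 1 and an arrow in part 2. ∎

For an endpoint $p$ of an interval with $a_t<b_t$, define the *depth* $\delta_p(y)=b_t-y$ if $p=b_t$, and $\delta_p(y)=y-a_t$ if $p=a_t$.

A set $P$ of tight endpoints of such intervals is *climbable* if the following holds for every $\varepsilon>0$. For each $p\in P$ there are an element $\sigma(p)\in P$, a point $u_p$ of the type of $p$, and a point $v_p$ of the type of $\sigma(p)$, such that

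$$
0<\delta_p(u_p)<\varepsilon,\qquad \delta_{\sigma(p)}(u_{\sigma(p)})\le\delta_{\sigma(p)}(v_p)<\varepsilon,\qquad v_p\text{ pushes }u_p\text{ toward }p. \tag{4}
$$

A union of climbable sets is climbable: for each $p$, keep the data whose $u_p$ has least depth. A *climb into $P$* is a step from a free point to a point of $P$ of the same type.

Suppose $G$ is arrow-closed and a set $S$ of agents is good along $k_\nu$. Let $D$ be the set of points outside $G$ whose type occurs in $S$. Each such type has a point in $G$, so $D$ consists of tight endpoints of nondegenerate intervals. For $p\in D$ put

$$
\Delta_p(k)=\min\{\delta_p(x_i(k)):\ i\in S\text{ has the type of }p\}.
$$

Then $\liminf_k\Delta_p(k)\ge0$. By Lemma 3.2, for each fixed $r\ge0$ we have $\Delta_p(k_\nu+r)>0$ when $\nu$ is large.

**Lemma 3.3.** *In this setting, suppose no link enters $S$ from outside during $[k_\nu,\ell_\nu)$. Suppose that, for every $p\in D$, the records*

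$$
\rho_p^\nu=\min_{k_\nu\le k\le\ell_\nu}\Delta_p(k)
$$

*are positive and converge as $\nu\to\infty$. Then $P=\{p\in D:\rho^\nu_p\to0\}$ is climbable.*

*Proof.* Take $p\in P$, say $p=b_t$. Let $\kappa_\nu+1$ be the first time in $[k_\nu,\ell_\nu]$ at which the record is attained. Passing to a subsequence, it is attained by a fixed agent $i$. Since $p\notin G$, Lemma 3.2 gives $\kappa_\nu-k_\nu\to\infty$.

Put $u_p=x_i(\kappa_\nu+1)$, which exceeds $x_i(\kappa_\nu)$. The self-weight in (1) is positive, so some link into $i$ delivers a value greater than $u_p$. Let it have sender $j\in S$, relation $g$ and delay $d$, and put $v_p=x_j(\kappa_\nu-d)$. Monotonicity in the first argument gives

$$
g(u_p,v_p)\ge g(x_i(\kappa_\nu),v_p)>u_p.
$$

Pass to a subsequence along which $j$ is fixed and $v_p$ tends to a point $q$. By Lemma 3.1, $q$ holds $p$. Since $p\notin G$, we get $q\notin G$, so $q\in D$. For large $\nu$ the time $\kappa_\nu-d$ lies in $[k_\nu,\ell_\nu]$, and therefore $\rho_q^\nu\le\delta_q(v_p)\to0$. Thus $q\in P$, and we set $\sigma(p)=q$.

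Do this for all $p\in P$ in turn. Since $\delta_p(u_p)=\rho_p^\nu$, condition (4) holds for large $\nu$. ∎

**Lemma 3.4.** *Let $p_0$ be a point and $P$ a climbable set, possibly empty. Suppose that either*

- *(A) the points not reachable from $p_0$ by arrows are exactly those of $P$; or*
- *(B) the law is a transmission law, and every point is reachable from $p_0$ by arrows and climbs into $P$.*

*Then for every $\eta>0$ there is a quasi-strongly connected equilibrium in which each type $t$ has agents within $\eta$ of $a_t$ and of $b_t$. If $p_0$ is free and of type $t$, there is a strongly connected equilibrium with agents of type $t$ at $(a_t+b_t)/2$ and within $\eta$ of $a_t$ and of $b_t$. In case (A), at most $5m$ agents are needed.*

*Proof.* **Routes.** Give each point a shortest route from $p_0$. In case (A), use arrows only for points outside $P$. Reach each point of $P$ by going to the midpoint of its type and then climbing.

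If the route to a tight point $p\ne p_0$ ends with an arrow, call the origin of that arrow the *parent* $\pi(p)$. Fix a relation $g_p$ with $g_p(p,\pi(p))=p$. For each free $b_t$ fix a point that pushes it up, and for each free $a_t$ fix a point that pushes it down. Let $W$ be the finite set of all endpoints, midpoints, parents and these pushing points.

**States.** Take the data (4) for a small $\varepsilon$. By recursion on the length of the route, define for $p\in W$

$$
\hat p=\begin{cases}p,&p\text{ free or }p=p_0,\\ u_p,&\text{the route to }p\text{ ends with a climb},\\ g_p\big(p,\widehat{\pi(p)}\big),&p\text{ has a parent.}\end{cases}
$$

By continuity, $\hat p\to p$ as $\varepsilon\to0$. In case (A), $\hat p=p$ for all $p\notin P$. In case (B), $g_p$ ignores its first argument and takes values in $I$. So in both cases $\hat p\in I$, and each $p$ with a parent satisfies

$$
g_p\big(\hat p,\widehat{\pi(p)}\big)=\hat p. \tag{5}
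$$

Create an agent with state $\hat p$ for each $p\in W$, and agents with states $u_p$ and $v_p$ for each $p\in P$. If the route to $p$ ends with a climb, the agent of $p$ is the one at $u_p$. In case (A), each type contributes at most two endpoints and a midpoint, and each endpoint requires at most one further agent. This gives at most $5m$ agents.

**Links.** The agent of a point with a parent receives one link, from its parent's agent through $g_p$. By (5) it satisfies (2). If $p_0$ is tight, its agent receives no link. Call all other agents *flexible*.

For small $\varepsilon$, each flexible agent is pushed up by some agent and down by some agent:

- An interior point of $W$ of type $t$ lies strictly between $\hat a_t$ and $\hat b_t$, and cooperation gives both pushes.
- A free endpoint is pushed outward by the agent of its pushing point, by continuity. It is pushed the other way by the midpoint if $a_t<b_t$, and by its second pushing point if $a_t=b_t$.
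- The agent at $u_p$ is pushed toward $p$ by $v_p$, and away from $p$ by the midpoint.
- If $v_p=u_{\sigma(p)}$, the previous case applies to $v_p$. Otherwise, by (4), $v_p$ lies strictly between $u_{\sigma(p)}$ and the midpoint.

Give each flexible agent of type $t$ these two links. Give it also a link from every agent of every type $s$ with $\mathcal F_{ts}\ne\emptyset$. The terms in (2) take both signs, so positive weights satisfying (2) exist. Scale them to sum to less than one. We now have an equilibrium.

**Connectivity.** Take as root the agent of $p_0$ if $p_0$ is tight, and the midpoint agent of its type if $p_0$ is free. Every type with a free point has a flexible agent, namely its midpoint. All flexible agents of one type listen to each other.

We claim that the root reaches the agent of each tight point, and all flexible agents of the type of each free point. Use induction on the length of the route. An arrow into a tight point is realized by its parent link. For an arrow from type $s$ into a free point of type $t$, some agent of type $s$ has been reached, and every flexible agent of type $t$ listens to it. A climb ends at a flexible agent of a type whose flexible agents have already been reached. This proves the claim, so the equilibrium is quasi-strongly connected.

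If $p_0$ is free, keep only the agents from which the root can be reached. Every sender to a retained agent is retained, so we obtain a strongly connected equilibrium. It contains all agents of the type of $p_0$, because the root listens to them. ∎

### 3.1 Proof of Theorems 2.1 and 2.2: From Oscillations to Equilibria

Consider a trajectory of a uniformly jointly quasi-strongly connected network. Suppose an agent $i_*$ of type $t_*$ has $\liminf x_{i_*}<\alpha<\beta<\limsup x_{i_*}$. Then $a_{t_*}<\alpha$ and $b_{t_*}>\beta$.

A nonconvergent agent, in any network, has a free limit point. Otherwise its limit points would be the two endpoints of its type, both tight. It would then jump infinitely often from near one to near the other, contrary to Lemma 3.1.

**Step 1: all agents become good.** Choose $k_\nu$ such that $x(k_\nu)$ converges and $x_{i_*}(k_\nu)$ tends to a free point. Passing to a subsequence, assume that the next $n^2(\tau+T)$ graphs do not depend on $\nu$.

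Divide these times into $n^2$ blocks of length $\tau+T$. The union graph of the last $T$ steps of each block has a root. Some agent $i_0$ is such a root in at least $n$ blocks. Under uniform joint strong connectivity, take $i_0=i_*$. Let $p_0=\lim x_{i_0}(k_\nu)$, and let $G$ be the set of points reachable from $p_0$ by arrows.

By Lemma 3.2, the set of agents that are good at the start of a block contains $i_0$ and never shrinks. Unless it equals $\mathcal V$, it grows in each block where $i_0$ is a root: a link leaves it at least $\tau$ steps after the block starts. So $\mathcal V$ is good along $k_\nu+n^2(\tau+T)$. Rename this sequence $k_\nu$, and define $D$ and $\Delta_p$ with $S=\mathcal V$. Then $D$ is the set of all points outside $G$.

**Step 2: the points of $D$ are never reached again.** We claim that, for all sufficiently large $k$, if all $\Delta_p$ with $p\in D$ are positive on $[k-\tau,k]$, then they are positive at $k+1$.

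Take $p=b_t\in D$; the other case is symmetric. Let $i$ have type $t$, and let a link into $i$ have relation $g$ and read the value $z=x_j(k-d)$ from an agent of type $s$. We show that $g(b_t,z)\le b_t$.

If $z\in[a_s,b_s]$, this follows from tightness. Otherwise $z$ lies beyond an endpoint $q$, and the positivity hypothesis forces $q\notin D$. So $q\in G$, and $q$ does not hold $p$. By tightness and compactness,

$$
\max_{g\in\mathcal F_{ts}}g(b_t,q)<b_t.
$$

This inequality persists near $q$, and $|z-q|$ is arbitrarily small for large $k$. Thus $g(b_t,z)\le b_t$ in both cases.

It follows that $g(x_i(k),z)\le b_t$ for every link into $i$. Since $x_i(k)<b_t$, equation (1) gives $x_i(k+1)<b_t$, which proves the claim.

**Step 3: the equilibrium.** For large $\nu$, all $\Delta_p$ are positive on $[k_\nu,k_\nu+\tau]$, and hence from $k_\nu$ on. By the definition of $a_t$ and $b_t$, each has lower limit zero. So we can choose $\ell_\nu$ such that all records on $[k_\nu,\ell_\nu]$ tend to zero. By Lemma 3.3, $D$ is climbable.

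Apply Lemma 3.4(A) with $P=D$ and small $\eta$. It gives a quasi-strongly connected equilibrium with at most $5m$ agents, in which type $t_*$ has an opinion below $\alpha$ and one above $\beta$. In the strongly connected case, $p_0$ is free and of type $t_*$. The equilibrium can then be taken strongly connected, with a third opinion at the midpoint.

This proves (i)⇒(ii) in Theorem 2.2 and (c)⇒(a) in Theorem 2.1, in both versions.

### 3.2 Proof of Theorems 2.1 and 2.2: From Equilibria to Oscillations

Take a strongly connected equilibrium with agents of type $t$ at $y_1<y_2<y_3$, where $y_1<\alpha<\beta<y_3$. Add an agent of type $t$ that listens cooperatively to the agents at $y_1$ and $y_3$. With suitable positive weights, it can move in one step from any state to any state in $(y_1,y_3)$. Let it cycle through $y_2$, a state in $(y_1,\alpha)$, and a state in $(\beta,y_3)$.

Whenever the new agent is at $y_2$, let the old agent at $y_2$ move half of its self-weight to a cooperative link from the new agent. No old agent changes state. The network is $3$-periodic, so it satisfies Assumption 2.2, and it is uniformly jointly strongly connected.

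For quasi-strong connectivity the return link is unnecessary. Then $y_2$ may be any state in $(y_1,y_3)$, and two opinions suffice. This completes Theorem 2.2 and proves (a)⇒(b). The implication (b)⇒(c) is immediate.

It remains to count limits. Suppose $x(k)\to x^*$. For each arc $(j,i)$ that occurs infinitely often, take a limit of the update of $i$ along such times, as in Lemma 3.1. This gives a family of links into $i$, including one from $j$, that satisfies (2) at $x^*$. Combining these families and rescaling the weights proves the following.

> **(L)** The limit of a convergent trajectory is the state of an equilibrium whose graph contains every arc that occurs infinitely often.

These arcs form a strongly or quasi-strongly connected graph in the respective cases. Applying (b) finishes the proof of Theorem 2.1. ∎

### 3.3 Proof of Theorem 2.3

Suppose some agent does not converge, and let $p_0$ be one of its free limit points. Let $P^*$ be the union of all climbable sets. Let $G$ consist of the points reachable from $p_0$ by arrows and climbs into $P^*$.

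**Claim.** *If $S$ is good along $k_\nu$, $\ell_\nu\ge k_\nu$, and no link enters $S$ from outside during $[k_\nu,\ell_\nu)$, then $S$ is good along $\ell_\nu$.*

Suppose not. Along a subsequence, $\Delta_p(\ell_\nu)\to0$ for some $p\in D$. Let $\ell'_\nu$ be the largest $\ell\le\ell_\nu$ such that all $\Delta_q$ with $q\in D$ are positive on $[k_\nu,\ell]$.

Along a further subsequence, either $\ell'_\nu=\ell_\nu$ always, or $\delta_q(x_i(\ell'_\nu+1))\le0$ for fixed $i\in S$ and $q\in D$ of the same type. In the second case $x_i(\ell'_\nu+1)\to q$, so $x_i(\ell'_\nu)\to q$ by Lemma 3.1. In both cases some record on $[k_\nu,\ell'_\nu]$ tends to zero.

Pass to a subsequence along which all records converge. Lemma 3.3 gives a nonempty climbable set $P\subseteq D$. But $P\subseteq P^*$, and the free points of every type occurring in $S$ lie in $G$. A climb then shows $P\subseteq G$, a contradiction. This proves the claim.

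Choose a maximal set $S$ that is good along some sequence $k_\nu$. It is nonempty by the choice of $p_0$. Suppose $S\ne\mathcal V$. Let $\ell_\nu$ be the first time at or after $k_\nu+\tau$ at which a link joins $S$ and its complement. This time exists by infinite joint connectivity.

By bidirectionality, a link goes from some $j\in S$ to some $i\notin S$ at time $\ell_\nu$. Fix $i,j$ by passing to a subsequence. By Lemma 3.2, and by the claim applied from $k_\nu+\tau$, the set $S$ is good along any sequence of times chosen in $[k_\nu,\ell_\nu]$. This includes the times at which the delayed state of $j$ is read. Hence $S\cup\{i\}$ is good along $\ell_\nu+1$, contradicting maximality.

So $S=\mathcal V$, and the claim applies with arbitrary $\ell_\nu\ge k_\nu$. Every limit point of every agent therefore lies in $G$. In particular all endpoints lie in $G$, and hence so do all points. Lemma 3.4(B) gives a strongly connected equilibrium in which the type of $p_0$ has three opinions, contrary to (b).

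Thus the trajectory converges. The bound on the number of limits follows from (L). ∎

### 3.4 Proof of Theorem 2.4

**(i)** Take a strongly connected equilibrium with smallest opinion $a$ and largest opinion $b>a$. Consider a link into an agent at $b$ from an agent at $y'<b$. If its relation satisfies $g(b,y')\ge b$, put $y=y'$. Otherwise, by (2), another link into the same agent pushes it strictly up. By continuity, $g(b,y)>b$ for some relation $g$ and some $y\in(a,b)$.

The same reasoning at $a$ produces $z$. Strong connectivity supplies such links at both ends, so we obtain data satisfying the hypotheses of (H). If there is a third opinion, some link goes from an agent in $(a,b)$ to an agent at $a$ or $b$. Then $y$ or $z$ can be chosen in $(a,b)$, and (H) fails.

Conversely, suppose (H) fails, say with $y\in(a,b)$. Place one agent at each distinct value among $a,b,y,z$. The agent at $b$ listens to $y$ through $g$, and also through $c$ if $g(b,y)>b$. The agent at $a$ listens to $z$ in the same way, using $\tilde g$. The interior agents listen cooperatively to everybody. Suitable weights make this a strongly connected equilibrium with at least three opinions. Hence (H) is equivalent to (b), and so to (a).

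**(ii)** Call $a<b$ a *pair* if $g(b,a)\ge b$ and $\tilde g(a,b)\le a$ for some relations $g,\tilde g$. By (L) and the argument in (i), the limit of a trajectory is either a consensus or takes exactly the two values of a pair.

Distinct pairs are strictly nested. Otherwise we could label them $(a,b)$ and $(a',b')$ with $a\le a'$ and $b\le b'$. Applying (H) to $[a,b']$ with $y=a'$ and $z=b$ would show that they coincide.

If there are no pairs, take $h(x)=x$. Otherwise let $K\subseteq I^2$ be the closure of the set of pairs. By compactness of the law, every off-diagonal element of $K$ is a pair. By strict nesting, a diagonal element $(\gamma,\gamma)$ has $\gamma$ strictly inside every pair, and there is at most one such element.

Let $Q$ be the compact set of coordinates of elements of $K$. Each $x\in Q$ has a unique partner $\iota(x)$. The map $\iota$ is strictly decreasing, and it is continuous because its graph is compact. Put $h(x)=x-\iota(x)$ on $Q$. Extend $h$ affinely across the gaps of $Q$, and with slope one beyond its ends. Then $h$ is continuous and strictly increasing, and $h(a)=-h(b)$ for every pair.

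**(iii)** Suppose (H) fails, say with $y\in(a,b)$, $f(y)\ge b$ and $\tilde f(z)\le a$. If $z=b$, decrease it slightly. Then (3) holds. So the absence of (3) implies (H), which implies bidirectional convergence by Theorem 2.3.

If (3) holds, take three agents with cooperative links between all of them. Put the first at $y$ and the second at $z$. Let every agent also listen to the first through $f$ and to the second through $\tilde f$. With positive weights, each agent can move to any state in $(\tilde f(z),f(y))$. Keep the first two in place and let the third alternate between two such states. This periodic trajectory on a complete graph violates both (a) and bidirectional convergence.

**(iv)** Suppose the inequality fails at some $g,x,y$. Take a root at $y$, and a follower at $x$ that listens to it through $g$, and also through $c$ if $g(x,y)\ne x$. Suitable weights give a quasi-strongly connected equilibrium with two opinions.

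If the inequality always holds, continuity gives $g(x,x)=x$. By (2), no link enters the set of agents with the largest opinion from outside, and likewise for the smallest. In a quasi-strongly connected equilibrium both sets contain the root, so there is one opinion. Theorem 2.1 completes the proof. ∎

## 4 Examples

**Nonlinear antagonism.** Let an opponent's state be received as $f(y)$, where $f:I\to I$ is continuous and nonincreasing with fixed point $\gamma$. For the law $\{c,f\}$, condition (3) reads $f(z)<y<z<f(y)$. Such $y,z$ exist exactly when $f(f(z))>z$ for some $z>\gamma$. Hence convergence holds, in both connectivity regimes of Meng et al. (2016), if and only if

$$
f(f(z))\le z\qquad\text{for all }z>\gamma.
$$

No bound on the slope of $f$ is needed. For $f(y)=-y$ the pairs are $(-b,b)$, and we recover consensus in absolute values with bounded delays.

Now suppose the law contains two different decreasing involutions $f_1,f_2$ of $I$. After relabelling, choose $y,z$ with $f_1(z)<y<f_2(z)$. Then also $f_1(y)<z<f_2(y)$, so (3) holds, with $y$ and $z$ exchanged if necessary. Convergence therefore requires a single notion of opposite opinion.

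**Relative-state antagonism.** The repelling relation $g(x,y)=x+\beta(x-y)$ pushes both ends of every interval outward from any interior state. The law $\{c,g\}$ violates (H) for every $\beta>0$. Convergence for this model thus needs restrictions on the weights or the switching.

**Kuramoto oscillators.** The antagonistic oscillators of Meng et al. (2016), with small step size, have the form (1) with

$$
g_R(x,y)=x-\sin(x-Ry),\qquad R=\pm1.
$$

Consider the law $\{c,g_1,g_{-1}\}$ on $I=[-\theta,\theta]$.

Let $\theta\le\pi/2$. An agent of maximal modulus in an equilibrium is never pushed outward, and any sender of smaller modulus pushes it strictly inward. So all moduli agree in a strongly connected equilibrium. By Theorem 2.1 and (L), the phases converge and agree in modulus under uniform joint strong connectivity and bounded delays.

If $\theta>\pi/2$, choose $M$ with $\pi/2<M<\min\{\theta,\pi\}$. Then $g_1(M,-M)>M$ and $g_1(-M,M)<-M$, so (H) fails by continuity. Thus $\pi/2$ is the exact threshold for this law.

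**Role of the hypotheses.** Monotonicity in the listener's state cannot be omitted. On $[-1,1]$, take $c$ and $g(x,y)=-3x$. Every strongly connected equilibrium is a consensus. Yet two agents that listen to each other through $g$ with weight $1/2$ change sign at every step.

Scalar states are also needed. On the disk $|z|\le5/4$ in $\mathbb C$, take cooperation and

$$
f(z)=(1-\rho^2)e^{\mathrm i\rho}z,\qquad \rho=\max\{|z|-1,0\}.
$$

The map $f$ is the identity on the unit disk and strictly reduces the modulus outside it. By strict convexity, every strongly connected equilibrium is a consensus. Two agents with a common state that listen to each other through $f$ with weight $1/2$ follow $z\mapsto(z+f(z))/2$. For small $\rho>0$ this gives $\rho\mapsto\rho-\tfrac58\rho^2+O(\rho^3)$, so $\rho$ decays like $1/k$. The argument of $z$ advances by $\rho/2+O(\rho^2)$ per step, and the agents circle forever.

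## 5 Conclusions

For scalar pairwise laws satisfying Assumption 2.1, convergence under all uniformly connected switching with bounded delays is decided by equilibria of at most $5m$ agents. The condition is at most two opinions per type under strong connectivity, and at most one under quasi-strong connectivity. For transmission laws, the two-opinion condition also covers bidirectional networks without uniformity. For identical agents, it forces consensus in absolute values after a change of scale.

The proofs use compactness and give no convergence rates. An exact criterion for general laws on bidirectional networks remains open, as does a continuous-time version.
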